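\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{OPT_{\delta/4}}
\newcommand{\gp}{\textnormal{\textsc{Partition}}}

\title{Frugal Training via Tail Sums:\\ A Short Proof of the Generalization Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resources an algorithm consumes can depend sharply on its parameters, and the good parameters may fill only a tiny part of an infinite space. Balcan, Sandholm, and Vitercik gave a procedure that learns a finite set containing a nearly optimal parameter when performance is piecewise constant in the parameters. We give a short proof of their main theorem, for the same procedure and with the same constants. We write both the objective and the procedure's estimate of it as sums of tail probabilities, and compare the sums term by term. One inequality then yields both the number of rounds and the quality of the output. The proof also identifies which of the returned parameters is nearly optimal.
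\end{abstract}

\section{Introduction}

In algorithm configuration, a learner uses sample problem instances to choose parameters under which a solver is cheap to run. Trying out a poor parameter can be very expensive, so the learner must cut runs short and reason from capped observations.

Theoretical work on this problem has followed two directions. One bounds the number of samples needed to estimate the performance of all parameters at once \citep{GR17,BNVW17,BDSV18}. The other designs procedures that find a good member of a finite set of parameters while spending few resources \citep{KLL17,KLLG19,WGS18,WGS19}. \citet{BSV20} connected the two. Their algorithm takes an infinite parameter space on which the loss is piecewise constant and extracts a finite subset that contains a nearly optimal parameter.

The algorithm is easy to describe. On round $t$, it caps all runs at $2^t$ and divides the parameter space into cells whose members behave alike on a fresh sample. It gives a score to each cell that solves most of the sample, and it stops once the best score is small relative to the cap. The guarantee is as follows.

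\begin{theorem}[Informal; \citealp{BSV20}]
With high probability:
\begin{enumerate}
\item The number of rounds is logarithmic in the optimal expected capped loss.
\item The output, which has at most one parameter per cell, includes a nearly optimal parameter.
\item The sample size on each round depends only logarithmically on the number of cells.
\end{enumerate}
\end{theorem}

The original proof, which is the only one we know of, passes through twelve lemmas, two claims, and a corollary. Ours rests on two observations. First, the objective and the score are both sums of tail probabilities that are not too small, so an additive error in each term is a multiplicative error in the sum. Second, the stopping rule compares two numbers, and the smaller of them never exceeds the optimum by more than a small factor. If the algorithm continues, this bounds the cap. If it stops, this bounds the best score. The first observation is close to an idea of \citet{KLLG19}; Section~\ref{sec:comparison} details what we take from earlier work.

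\section{Problem definition}

We use the model of \citet{BSV20}. Problem instances $j$ are drawn from an unknown distribution $\Gamma$, and parameters $\rho$ range over a set $\cP\subseteq\mathbb{R}^d$ with $d\ge1$. The loss $\ell(\rho,j)\in\mathbb{Z}_{\ge0}\cup\{\infty\}$ is the least budget with which the solver, configured by $\rho$, solves $j$. Samples are counted with multiplicity, and we make the usual measurability assumptions.

For an integer $s$ and $\alpha\in(0,1)$, define
\[
p_s(\rho)=\Pr_{j\sim\Gamma}[\ell(\rho,j)\ge s],\qquad
t_\alpha(\rho)=\sup\{s: p_s(\rho)\ge\alpha\},\qquad
L_\alpha(\rho)=\E_{j\sim\Gamma}\left[\min\{\ell(\rho,j),t_\alpha(\rho)\}\right].
\]
Thus $L_\alpha(\rho)$ is the expected loss when runs are capped where the $\alpha$-tail begins. Since $\min\{\ell,\tau\}=\sum_{s=1}^{\tau}\mathbf{1}\{\ell\ge s\}$ and $p_s(\rho)$ is nonincreasing in $s$,
\begin{equation}\label{eq:tail}
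L_\alpha(\rho)=\sum_{s\ge1\,:\;p_s(\rho)\ge\alpha}p_s(\rho).
\end{equation}
This formula is all we will use about $L_\alpha$.

Fix $\epsilon>0$ and $\delta,\zeta\in(0,1)$. The benchmark is $\OPT=\inf_{\rho\in\cP}L_{\delta/4}(\rho)$.

\begin{definition}[$(\epsilon,\delta)$-optimal subset; \citealp{BSV20}]
A finite subset of $\cP$ is \emph{$(\epsilon,\delta)$-optimal} if one of its members $\hat\rho$ satisfies $L_{\delta/2}(\hat\rho)\le\sqrt{1+\epsilon}\cdot\OPT$.
\end{definition}

\section{Main result: A short analysis of learning $(\epsilon,\delta)$-optimal subsets}

The algorithm accesses the loss through an oracle. Given a sample $\cS$ and an integer cap $\tau$, the oracle $\gp(\cS,\tau)$ divides $\cP$ into finitely many nonempty \emph{cells}. For every $j\in\cS$, all parameters $\rho$ in one cell agree on
\begin{enumerate}
\item[(i)] the capped loss $\min\{\ell(\rho,j),\tau\}$, and
\item[(ii)] whether $j$ is \emph{solved}, meaning that $\ell(\rho,j)\le\tau$.
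\end{enumerate}
For each cell, the oracle reports the capped losses and the fraction of $\cS$ that is solved. The number of cells, $|\gp(\cS,\tau)|$, does not decrease when $\tau$ grows or when instances are added to $\cS$. Non-integer caps are rounded down.

The written specification of \citet{BSV20} replaces (ii) by agreement on the solved \emph{fraction}. Their proof, however, relies on (ii) when it applies Massart's lemma to the indicators $\mathbf{1}\{\ell(\rho,j)\le\tau\}$, and their integer programming and clustering partitions satisfy (ii). Appendix~\ref{app:oracle} shows that the theorem is false under the weaker reading. It also shows that calling the weaker oracle with cap $\tau+1$ restores the theorem with the same bounds.

\paragraph{Description of the algorithm.}
Algorithm~\ref{alg} restates their procedure. Throughout,
\[
a=\sqrt[4]{1+\epsilon},\qquad \eta=\min\left\{\frac{a-1}{8},\frac19\right\},\qquad c=\frac{16a}{\delta}.
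\]

\begin{algorithm}[t]
\caption{Learning an $(\epsilon,\delta)$-optimal subset \citep{BSV20}}\label{alg}
Start with $t=1$, $T=\infty$, and $\cG=\emptyset$. While $2^{t-3}\delta<T$, perform round $t$:
\begin{enumerate}
\item Draw instances from $\Gamma$ into a new sample $\cS_t$, stopping at the first size $n=|\cS_t|\ge1$ for which
\begin{equation}\label{eq:stop}
\sqrt{\frac{2d\ln|\gp(\cS_t,2^t)|}{n}}+\sqrt{\frac8n\ln\frac{8(2^tnt)^2}{\zeta}}\le\eta\delta .
\end{equation}
\item \emph{Accept} each cell of $\gp(\cS_t,2^t)$ whose solved fraction is at least $1-3\delta/8$, and add it to $\cG$. \emph{Reject} the other cells.
\item For each accepted cell, with capped losses $\tau_1\le\dots\le\tau_n$, compute the \emph{score}
\[
T'=\frac1n\sum_{i=1}^n\min\{\tau_i,\tau_m\},\qquad\text{where } m=\lfloor n(1-3\delta/8)\rfloor,
\]
and replace $T$ by $\min\{T,T'\}$.
\item Increase $t$ by one.
\end{enumerate}
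Return one arbitrary parameter from each cell in $\cG$.
\end{algorithm}

\paragraph{Algorithm analysis.}
Let $\bar t$ be the final value of $t$, so the rounds performed are $1,\dots,\bar t-1$. The original statement presupposes two things, and so do we. One is that $0<\OPT<\infty$, so that its logarithm is defined. The other is that Step 1 halts. This holds whenever $\ln|\gp(\cS,\tau)|=o(|\cS|)$ for each $\tau$, as in both applications above.

\begin{theorem}\label{thm:main}
With probability at least $1-\zeta$, all of the following hold.
\begin{enumerate}
\item Algorithm~\ref{alg} terminates, and $\bar t\le\log_2(c\cdot\OPT)$.
\item Its output is an $(\epsilon,\delta)$-optimal subset with at most $\sum_{t<\bar t}|\gp(\cS_t,c\cdot\OPT)|$ members.
\item On every round $t$,
\[
|\cS_t|=O\left(\frac{1}{\eta^2\delta^2}\left(d\ln|\gp(\cS_t,c\cdot\OPT)|+\ln\frac{c\cdot\OPT}{\eta\delta\zeta}\right)\right).
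\]
\end{enumerate}
\end{theorem}

Part 3 implies the original bound $\tilde O\big((d\ln|\gp(\cS_t,c\cdot\OPT)|+c\cdot\OPT)/(\eta\delta)^2\big)$.

\begin{proof}
Lemmas~\ref{lem:accurate} and~\ref{lem:outcome} below give Part 1 and the optimality of the output. The rest is counting. Round $t$ has $k_t=|\gp(\cS_t,2^t)|$ cells, and $k_t\le|\gp(\cS_t,c\cdot\OPT)|$ by Part 1 and monotonicity. This bounds the size of the output.

For Part 3, let $n=|\cS_t|$ and $\lambda=\eta^2\delta^2$. Inequality~\eqref{eq:stop} failed at size $n-1\ge1$. Squaring, and using monotonicity and $(x+y)^2\le2x^2+2y^2$, we get
\[
\lambda(n-1)<4d\ln k_t+16\ln(8/\zeta)+32\ln(2^tt)+32\ln n .
\]
Now substitute $2^tt\le(c\cdot\OPT)^2$ and $\ln n\le\lambda n/64+\ln(64/\lambda)$, and solve for $n$.
\end{proof}

We need just one property of the samples. Within a round $t$, let $\hat p_s(\rho)$ be the fraction of instances $j\in\cS_t$ with $\ell(\rho,j)\ge s$.

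\begin{definition}[Accurate run]
A run of Algorithm~\ref{alg} is \emph{accurate} if on every round $t$, we have $|\hat p_s(\rho)-p_s(\rho)|\le\eta\delta$ for all $\rho\in\cP$ and all $s\in\{1,\dots,2^t+1\}$.
\end{definition}

\begin{lemma}\label{lem:accurate}
The run is accurate with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Draw an infinite i.i.d.\ sequence for each $t$ in advance, so that $\cS_t$ is a prefix of it. Fix $t$, $n$, and $s\le2^t+1$, and let $\cS$ be the prefix of length $n$. By (i) and (ii), the functions $j\mapsto\mathbf{1}\{\ell(\rho,j)\ge s\}$ have at most $|\gp(\cS,2^t)|$ distinct restrictions to $\cS$. Apply the standard Rademacher bound (Fact~\ref{fact}) to them with $A=8(2^tnt)^2/\zeta$. Except with probability $2/A$, each of their averages over $\cS$ differs from its expectation by at most the left side of~\eqref{eq:stop}, evaluated at $\cS$. When $\cS=\cS_t$, this is at most $\eta\delta$. Summing over $t$, $n$, and $s$, the failure probability is at most
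\[
\sum_{t,n\ge1}\frac{(2^t+1)\,\zeta}{4(2^tnt)^2}\le\frac\zeta4\cdot\frac43\cdot\frac{\pi^2}{6}<\zeta. \qedhere
\]
\end{proof}

\paragraph{Guarantees for a single round.}
From here on, the argument is deterministic.

\begin{lemma}\label{lem:round}
Consider round $t$ of an accurate run and any $\rho\in\cP$.
\begin{enumerate}
\item If the cell containing $\rho$ is rejected, then $2^{t-2}\delta\le L_{\delta/4}(\rho)$.
\item If it is accepted with score $T'$, then $L_{\delta/2}(\rho)/a\le T'\le a\,L_{\delta/4}(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $\rho$ from the notation. Since $\eta\le1/8$, accuracy gives, for $1\le s\le2^t$,
\begin{equation}\label{eq:heavy}
\hat p_s\ge3\delta/8\quad\Longrightarrow\quad p_s\ge\delta/4 .
\end{equation}
If the cell is rejected, then $\hat p_s>3\delta/8$ for all $s\le2^t$, so $L_{\delta/4}\ge2^t\cdot\delta/4$ by~\eqref{eq:heavy} and~\eqref{eq:tail}.

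If the cell is accepted, then at least $m$ of the $n$ losses are at most $2^t$. Hence $\tau_m$ is also the $m$th smallest \emph{uncapped} loss, and $T'=\sum_{s=1}^{\tau_m}\hat p_s$.
\begin{itemize}
\item For $1\le s\le\tau_m$, we have $\hat p_s\ge1-m/n\ge3\delta/8$. So $p_s$ and $\hat p_s$ are both at least $\delta/4$. They differ by at most $\eta\delta$, so they are within a factor $1+4\eta\le a$ of each other.
\item For $s>\tau_m$, we have $p_s\le p_{\tau_m+1}\le1-m/n+\eta\delta<3\delta/8+1/n+\delta/9<\delta/2$, because~\eqref{eq:stop} forces $1/n\le\eta^2\delta^2\le\delta/81$.
\end{itemize}
By~\eqref{eq:tail}, the sum $\sum_{s=1}^{\tau_m}p_s$ therefore lies between $L_{\delta/2}$ and $L_{\delta/4}$. Term by term, it is within a factor $a$ of $T'$.
\end{proof}

\paragraph{Number of iterations and optimality of the output.}
These two guarantees correspond to the two outcomes of the loop test.

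\begin{lemma}\label{lem:outcome}
An accurate run terminates with $2^{\bar t}\le c\cdot\OPT$. Moreover, every parameter $\hat\rho$ in a cell with the lowest score of the run satisfies $L_{\delta/2}(\hat\rho)\le\sqrt{1+\epsilon}\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $T_t$ be the value of $T$ after round $t$. Whether the cell of $\rho$ is accepted or rejected on that round, Lemma~\ref{lem:round} gives $\min\{2^{t-2}\delta,T_t\}\le a\,L_{\delta/4}(\rho)$. Taking the infimum over $\rho$,
\begin{equation}\label{eq:key}
\min\left\{2^{t-2}\delta,\;T_t\right\}\le a\cdot\OPT .
\end{equation}
This also holds for $t=0$, with $T_0=\infty$, since by~\eqref{eq:tail} any positive value of $L_{\delta/4}$ is at least $\delta/4$.

The algorithm starts round $t+1$ exactly when $2^{t-2}\delta<T_t$. If it does, then~\eqref{eq:key} reads $2^{t+2}\le c\cdot\OPT$. So the algorithm terminates, and taking $t=\bar t-2$ gives the first claim. If it stops instead, then~\eqref{eq:key} reads $T_t\le a\cdot\OPT$. Since $T_t$ is then the score of the cell containing $\hat\rho$, Lemma~\ref{lem:round} gives $L_{\delta/2}(\hat\rho)\le a\,T_t\le a^2\cdot\OPT$.
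\end{proof}

\section{Comparison to prior research}\label{sec:comparison}

\paragraph{The original analysis.}
The algorithm, its constants, and the theorem are due to \citet{BSV20}. We keep three ingredients of their proof: the use of Rademacher complexity with Massart's lemma, the count of samples on either side of $\tau_m$, and the lower bound for a rejected parameter. The following parts of their proof are no longer needed.
\begin{enumerate}
\item \emph{Uniform convergence of capped losses.} They prove convergence both for indicators and for real-valued capped losses. In three separate lemmas, they then convert an additive error proportional to the cap into a multiplicative one. With~\eqref{eq:tail}, indicators suffice.
\item \emph{Comparison of parameters within a cell.} They show that any two members of an accepted cell have similar expected capped losses. We only compare a parameter with the score of its own cell.
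\item \emph{Tracking a nearly optimal parameter.} They fix such a parameter and ask whether and when it entered $\cG$. This leads to three cases for termination, two more for optimality, and a limiting argument for each. Inequality~\eqref{eq:key} replaces all of these.
\end{enumerate}

\paragraph{Tail sums and doubling.}
Writing an expectation as a sum of tail probabilities is classical. In algorithm configuration, \citet[Section 3]{KLLG19} use it to construct a lower confidence bound on the mean runtime of one configuration. They compare empirical and true tails multiplicatively at each level, and discard the levels whose empirical tail is too small. Lemma~\ref{lem:round} makes a two-sided comparison of this kind. It applies directly here because, by~\eqref{eq:tail}, capping at a quantile is the same as discarding the small tails. The scheme of doubling a guess until the best empirical mean falls below it appears in \textsc{LeapsAndBounds} \citep{WGS18}. Estimating a cap for each configuration, and then its capped mean, appears in \textsc{CapsAndRuns} \citep{WGS19}.

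\section{Conclusion}

We derived the guarantee of \citet{BSV20} from one uniform bound on tail probabilities, one termwise comparison, and one inequality about the stopping rule. They obtain a single parameter with $L_\delta\le(1+\epsilon)\cdot\OPT$ by passing the output to a configuration procedure for finite sets. Since $L_\delta\le L_{\delta/2}$, Lemma~\ref{lem:outcome} shows that the returned parameter with the lowest score already meets this bound.

\appendix

\section{Review of Rademacher complexity}

Our only outside tool is the Rademacher generalization bound \citep{K01,BM02} combined with Massart's lemma. The original proof cites the same two results. We recall the derivation so that the constants can be checked.

\begin{fact}\label{fact}
Let $\cH$ be a class of $\{0,1\}$-valued functions, let $\cS=(j_1,\dots,j_n)\sim\Gamma^n$, and let $N(\cS)$ be the number of distinct restrictions of members of $\cH$ to $\cS$. For any $A\ge1$, with probability at least $1-2/A$,
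\[
\sup_{h\in\cH}\left|\frac1n\sum_{i=1}^nh(j_i)-\E_{j\sim\Gamma}[h(j)]\right|\le\sqrt{\frac{2\ln N(\cS)}{n}}+\sqrt{\frac{8\ln A}{n}} .
\]
\end{fact}

\begin{proof}
Let $\Phi(\cS)$ be either of the two one-sided suprema. With independent uniform signs $\sigma_i$, let
\[
R(\cS)=\E_\sigma\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_i\,(2h(j_i)-1),
\]
which is twice the empirical Rademacher complexity of $\cH$. The symmetrization inequality \citep[Chapter 3]{MRT18} states that $\E\Phi\le\E R$. The lemma of \citet{M00} states that $\E_\sigma\max_{v\in V}\langle\sigma,v\rangle\le\sqrt{2n\ln|V|}$ for $V\subseteq\{\pm1\}^n$, so $R(\cS)\le\sqrt{2\ln N(\cS)/n}$.

The inequality of \citet{M89} states that if changing one instance changes $F(\cS)$ by at most $b$, then $\Pr[F>\E F+u]\le e^{-2u^2/(nb^2)}$ for $u\ge0$. Take $F=\Phi-R$, $b=3/n$, and $u=\sqrt{8\ln A/n}$. Then $\Pr[\Phi>R+u]\le A^{-16/9}\le1/A$. A union bound over the two sides finishes the proof.
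\end{proof}

\section{Additional information about the oracle}\label{app:oracle}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Call an oracle \emph{weak} if it is monotone and satisfies (i), but in place of (ii) only guarantees that the solved fraction is constant on each cell. A weak oracle need not distinguish a run that finishes exactly at the cap from one that never finishes, and this can defeat Algorithm~\ref{alg}.

\begin{example}
Let $d=1$. Choose $D$ so large that~\eqref{eq:stop} holds with $t=1$, $n=D$, and $D+1$ cells. Let $\Gamma$ be uniform on $2D$ instances. For each set $B$ of $D$ instances, include a parameter $\rho_B$ whose loss is $2$ on $B$ and $\infty$ elsewhere. Include one more parameter $\rho^*$ with constant loss $M=\lceil16/\delta\rceil$. Then $L_{\delta/2}(\rho_B)=\infty$ for all $B$, and $\OPT=M$.

For $\tau\le2$, every capped loss equals $\tau$. Let the oracle group the parameters by solved fraction and subdivide the groups until there are exactly $\min\{|\cS|+1,|\cP|\}$ cells. For $\tau\ge3$, let it return singletons. This is a weak oracle, and Step 1 always halts because $\cP$ is finite.

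Round 1 draws at most $D$ instances, so some $\rho_B$ solves all of them and $T$ becomes $2$. Every round performed therefore has $2^t<16/\delta\le M$, so the cell of $\rho^*$ is always rejected. The output is never $(\epsilon,\delta)$-optimal.
\end{example}

The remedy is simple. Given a weak oracle $W$, let $\gp(\cS,\tau)$ use the cells of $W(\cS,\tau+1)$. Since $\min\{\ell,\tau+1\}$ determines both $\min\{\ell,\tau\}$ and whether $\ell\le\tau$, properties (i) and (ii) hold. Moreover, $2^t+1\le2^{\bar t}\le c\cdot\OPT$ on every round of an accurate run, so $k_t\le|W(\cS_t,c\cdot\OPT)|$. All three parts of Theorem~\ref{thm:main} thus hold with $W$ in place of $\gp$ in the bounds.

\end{document}
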